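# Negation in an Extended Linear Complementarity Problem with polynomially many inequalities takes Θ(n / log² n) mirror variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Schutter and De Moor negate complementarity conditions on $n$ nonnegative variables by adding $n$ "mirror variables". This is how they turn the Linear Dynamic Complementarity Problem (LDCP) into an Extended Linear Complementarity Problem (ELCP). In this paper we ask how many mirror variables are needed. Solutions are recovered up to a positive scalar factor, which cannot be avoided. We show that with $p\ge 4n$ inequalities the least number is $\Theta(1+n/\log^2(p/n))$. Two mirror variables need $2^{\Theta(\sqrt n)}$ inequalities, whereas one needs $2^{\Theta(n)}$. We also consider the complete solution set of an LDCP with $n\ge 8$ states and $k$ complementary pairs. With $p\ge 8n^3k$ inequalities, the least number of variables beyond the $nk$ inputs is $\Theta(1+k\log n/\log(p/k))$ in the worst case.

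*Key words:* extended linear complementarity problem, generalized linear complementarity problem, linear dynamic complementarity problem, mirror variables, negation

## 1 Introduction

In this paper we determine the cost of negation in a complementarity problem.

In [6] De Schutter and De Moor reduce the Linear Dynamic Complementarity Problem (LDCP), which arises in mode selection for hybrid systems [15], to the Generalized Linear Complementarity Problem (GLCP) of [4] and to the Extended Linear Complementarity Problem (ELCP) of [5]. Their tool is a calculus for logical combinations of complementarity conditions. In this calculus "and" and "or" need no new variables, but negation is obtained by giving every variable a mirror variable.

They also point out that the running time of their algorithm is exponential in the number of variables and only polynomial in the number of inequalities. So it is natural to ask how far mirror variables can be traded for inequalities. We are not aware of an earlier study of this question.

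We determine the trade-off up to constant factors, for representations that hold up to positive scaling. With $n\ge2$ basic variables and $p\ge4n$ inequalities, the least number of mirror variables is

$$\Theta\Big(1+\frac{n}{\log^2(p/n)}\Big).$$

Hence the construction of [6] has the optimal order if $p=O(n)$, while the optimum is $\Theta(n/\log^2 n)$ if $p=n^c$ for a fixed $c>1$. The lower bound already holds for the negation of a single complementarity condition. We also show that one mirror variable is far weaker than two.

Finally, we represent the solution set of every LDCP with $n$ states and $k$ pairs using $nk+3k+1$ variables, where [6] uses $8nk$. For $n\ge8$ and $p\ge8n^3k$ we find the optimal worst-case order of the number of variables beyond $nk$.

## 2 Notations

We write $[n]=\{1,\dots,n\}$, $\#S$ for the number of elements of $S$, and $e_i$ for the $i$th unit vector. The support of a vector is the set of indices of its nonzero components. The symbol $\log$ denotes the logarithm to base 2. We write $a\succeq0$ if $a$ is zero or its first nonzero component is positive.

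Our lower bounds use the *test vectors*

$$x(\xi)=(\xi_1M^n,\ \xi_2M^{n-1},\ \dots,\ \xi_nM),\qquad \xi\in\{0,1,-1\}^n .$$

Given finitely many affine functions $f(x)=a_0+\sum_i a_ix_i$, we take $M$ so large that for each of them and for every $\xi$,

$$f(x(\xi))\text{ has the sign of the first nonzero entry of }(a_1\xi_1,\dots,a_n\xi_n,a_0). \tag{1}$$

In particular, $f(x(\xi))=0$ if and only if all these entries vanish.

## 3 Complementarity problems and mirror systems

### 3.1 The Extended and the Generalized Linear Complementarity Problem

We write an ELCP with $p$ inequalities as follows: find $(x,v)\in\mathbb R^d\times\mathbb R^r$ such that

$$s=Fx+Gv-c\ge0, \tag{2}$$

$$\sum_j\prod_{l\in\phi_j}s_l=0, \tag{3}$$

where the $\phi_j$ are subsets of $[p]$. An equation counts as an inequality whose slack is a term of (3). The components of $v$ are the *extra variables*.

A point that satisfies (2) is *feasible*, and inequality $l$ is *tight* if $s_l=0$. If a feasible point makes tight all the inequalities that are tight at some solution, then it is a solution too.

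The ELCP *represents* the cone

$$X=\{x : (\gamma x,v)\text{ is a solution for some }\gamma>0\text{ and some }v\}.$$

The factor $\gamma$ is indispensable. A linear image of the solution set of an ELCP is a finite union of polyhedra, so it is closed. Without scaling one could not even express $x_1>0$.

A GLCP has the constraints $u\ge0$ and $Zu=0$, and a complementarity condition $\sum_j\prod_{i\in\phi_j}u_i=0$. These conditions are invariant under positive scaling, and so are their logical combinations.

### 3.2 The Linear Dynamic Complementarity Problem

Consider a system $(A,B,C,D)$ with $n$ states, $k$ inputs, $k$ outputs and initial state $x_0$. The LDCP asks for $u_0,\dots,u_{n-1}\in\mathbb R^k$ such that the outputs

$$y_j=CA^jx_0+\sum_{l<j}CA^{j-1-l}Bu_l+Du_j$$

satisfy the following condition. For each pair $i\in[k]$, one of the sequences $((u_j)_i)_{j=0}^{n-1}$ and $((y_j)_i)_{j=0}^{n-1}$ is zero and the other is $\succeq0$.

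After stacking we have $y=Pu+q$ with $u,y\in\mathbb R^{nk}$. The *solution cone* of the LDCP is

$$\{(u,\alpha):\alpha>0\text{ and }u/\alpha\text{ solves the LDCP}\}.$$

### 3.3 Mirror systems

A *mirror system of order $n$* consists of $p$ affine inequalities $s_l(u,v)\ge0$ on $\mathbb R^n\times\mathbb R^r$ and $n$ products $m_i=\prod_{l\in\phi_i}s_l$ such that:

(a) At every feasible point, $u_i\ge0$ and $u_i+m_i>0$ for all $i$.

(b) For every $u\ge0$ there are $\gamma>0$ and $v$ such that $(\gamma u,v)$ is feasible and satisfies $\sum_i u_im_i=0$.

The $r$ components of $v$ are the *mirror variables*. A *solution* of the system is a feasible point with $\sum_iu_im_i=0$.

At a solution we have $u_i\ne0$ if and only if $m_i=0$. As in [6], "and" corresponds to a sum and "or" to a product. So one mirror system turns every logical combination of complementarity conditions on $u$ into a condition of the form (3).

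The construction of [6] is the mirror system

$$u\ge0,\qquad v\ge0,\qquad u_i+v_i\ge1,\qquad m_i=v_i, \tag{4}$$

with $r=n$ and $p=3n$. It forces every nonzero component of $u$ in a solution to be at least 1. Hence the reduction in [6] also has to be read up to scaling if all solutions are to be recovered.

Let $\mu(n,p)$ be the least $r$ for which there is a mirror system of order $n$ with at most $p$ inequalities.

### 3.4 Related work

For Boolean circuits, Markov [12] showed that $\lceil\log(n+1)\rceil$ negation gates suffice to negate $n$ inputs. The trade-off closest to ours is due to Emdin, Kulikov, Mihajlin and Slezkin [7]. Their bounds imply that a polynomial-size encoding of parity by clauses takes $\Theta(n/\log n)$ auxiliary bits. In our problem the auxiliary variables are real and the constraints are arbitrary linear inequalities.

We use several known ideas, and we include the proofs that we need.

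- Huchette and Vielma [9] select one of many polyhedra by means of two variables on a parabola.
- Estimating a cardinality from extreme values of random numbers goes back to Flajolet and Martin [8] and Cohen [3]. See also Ajtai [1] for approximate counting in small depth.
- Guessing the number of ones in each block is the classical way to compute thresholds in small depth [10]. Here it would lose a factor $\log\log(p/n)$. Lecomte and Ramakrishnan [11] removed the corresponding loss for circuits that may use negated inputs. We do not use their construction.
- The count in Proposition 5 combines the coding argument of Paturi, Pudlák and Zane [13] with a width reduction in the manner of [2,14].

## 4 The least number of mirror variables

### 4.1 Constructing a mirror system with two mirror variables

We shall give each possible support a short label, which will be stored in two mirror variables. Once the label is known, each nonzero component will be certified by the vanishing of some other components.

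**Lemma 1** *Let $V$ be a finite nonempty set and let $\kappa$ be a positive integer. There is a random array $a_{\nu i}\in\{0,\dots,\#V\}$, with $\nu\in[2^\kappa]$ and $i\in V$, such that for every set $S$ the estimate*

$$\hat w_V(S)=\min_\nu\ \max_{i\in S\cap V}a_{\nu i}\qquad(\max\emptyset=0)$$

*satisfies $\mathbb E\,|\hat w_V(S)-\#(S\cap V)|\le1+2\,\#V/\kappa$.*

**PROOF.** Let $H=\sum_{\nu\le2^\kappa}1/\nu\ge\kappa\ln2$. Take independent exponential variables $\tau_{\nu i}$ with mean 1, and put

$$a_{\nu i}=\min(\#V,\lfloor H/\tau_{\nu i}\rfloor).$$

Let $w=\#(S\cap V)$. If $w=0$ the estimate is exact. Otherwise the numbers $w\min_{i\in S\cap V}\tau_{\nu i}$ are independent exponential variables with mean 1. Their maximum $T$ has mean $H$ and variance $\sum_{\nu\le2^\kappa}\nu^{-2}<\pi^2/6$.

We have $\hat w_V(S)=\lfloor z\rfloor$ with $z=\min(\#V,wH/T)$. If $T\ge H$, then $0\le w-z=w(T-H)/T$. If $T<H$, then $zT/H\le w\le z$, and so $0\le z-w\le z(H-T)/H$. In both cases

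$$|z-w|\le\#V\cdot|T-H|/H .$$

The result follows because $\mathbb E|T-H|\le\pi/\sqrt6<2\ln2$. □

**Lemma 2** *Let $b=2^h$ with $h\ge1$. The subsets of $[b^2]$ can be given labels $t\in[L]$, with $L\le2^{30b}$, and each label can be given a family $\mathcal E_t$ of at most $2^{6b}$ subsets of $[b^2]$, such that the following holds. If $S$ has label $t$, then $S$ meets every member of $\mathcal E_t$, and for every $i\in S$ there is an $E\in\mathcal E_t$ with $E\cap S=\{i\}$.*

**PROOF.** For $j=0,\dots,h-1$, cut $[b^2]$ into $b/2^j$ consecutive intervals of length $b2^j$. We call these the intervals of level $j$, and we write $j(V)$ for the level of $V$. There are fewer than $2b$ intervals in all.

A *sample* consists of one array from Lemma 1 for each interval $V$, with $\kappa=b/2^{j(V)}$. The integer error

$$\varepsilon_V(S)=\#(S\cap V)-\hat w_V(S)$$

satisfies $\mathbb E|\varepsilon_V(S)|\le1+2\cdot4^{j(V)}\le3\cdot4^{j(V)}$. By Markov's inequality, for each $S$ the bound

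$$\sum_V4^{-j(V)}|\varepsilon_V(S)|\le12b \tag{5}$$

fails with probability less than $1/2$. There are $2^{b^2}$ sets $S$. Hence we can fix $b^2$ samples such that every $S$ satisfies (5) for at least one of them.

The label of $S$ consists of the index of the first such sample, the number $\#S$, and all the errors $\varepsilon_V(S)$ for that sample.

For $a\ge1$ we have $\sum_{z\in\mathbb Z}\exp(-|z|/a)\le1+2a\le4a$. So the number of integer vectors that satisfy (5) is at most

$$\exp(12b)\prod_V\sum_{z\in\mathbb Z}\exp\big(-4^{-j(V)}|z|\big)\le2^{18b}\prod_{j\ge0}4^{(j+1)b/2^j}=2^{26b}.$$

Therefore at most $b^2(b^2+1)2^{26b}\le2^{30b}$ labels occur. We number them consecutively.

Now fix a label $t$, and with it a sample. The complement of an interval $U$ of level 0 is a disjoint union of intervals $V_0,\dots,V_{h-1}$, where $V_j$ has level $j$. A *candidate* is a set

$$U'\cup E_0\cup\dots\cup E_{h-1},\qquad U'\subseteq U,\qquad E_j=\{l\in V_j:a_{\nu_jl}>\theta_j\}.$$

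Here $U$ is any interval of level 0, $\nu_j$ is any row of the array of $V_j$, and $\theta_j\in\{0,\dots,\#V_j\}$. The number of candidates is at most

$$b\,2^b\prod_{j<h}2^{b/2^j}(b2^j+1)\le2^{3b}\,b^{2h+1}\le2^{6b},$$

because $2h^2+h\le3\cdot2^h$. Let $\mathcal E_t$ consist of the candidates that meet all the sets with label $t$. The first assertion then holds by definition.

Let $S$ have label $t$, let $i\in S$, and let $U$ be the interval of level 0 that contains $i$. Take $U'=(U\setminus S)\cup\{i\}$ and $\theta_j=\hat w_{V_j}(S)$, and let $\nu_j$ attain the minimum that defines $\hat w_{V_j}(S)$. The resulting candidate $E$ satisfies $E\cap S=\{i\}$.

Suppose that a set $S'$ with label $t$ is disjoint from $E$. Then $\hat w_{V_j}(S')\le\theta_j=\hat w_{V_j}(S)$ for all $j$. Since $S$ and $S'$ have the same errors, we get

$$\#(S'\cap V_j)\le\#(S\cap V_j)\quad\text{for all }j.$$

Moreover, $S'\cap U\subseteq(S\cap U)\setminus\{i\}$. Hence $\#S'<\#S$, although the cardinality is part of the label. This contradiction shows that $E\in\mathcal E_t$. □

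**Proposition 3** *Let $b\ge2$ be a power of 2. For every $n$ there is a mirror system of order $n$ with $2\lceil n/b^2\rceil$ mirror variables and at most $\lceil n/b^2\rceil\,2^{40b}$ inequalities.*

**PROOF.** First let $n=b^2$. For $v\in\mathbb R^2$ put $g_t(v)=v_2-2tv_1+t^2$. We impose $u\ge0$ and, for all $t\in[L]$ and $E\in\mathcal E_t$,

$$g_t(v)+\sum_{l\in E}u_l\ge1, \tag{6}$$

$$g_t(v)+\sum_{l\in E\setminus\{i\}}u_l\ge0\qquad\text{for each }i\in E. \tag{7}$$

These are at most $b^2+2^{36b}(b^2+1)\le2^{40b}$ inequalities. Let $m_i$ be the product of the slacks of all the inequalities (7) that belong to the index $i$.

If one of these inequalities is tight, then the corresponding inequality (6) gives $u_i\ge1$. This proves (a).

For (b), scale $u$ so that its nonzero components are at least 1. Let $S$ be its support, let $t$ be the label of $S$, and take $v=(t,t^2)$. Then $g_{t'}(v)=(t-t')^2$. So (6) and (7) hold for $t'\ne t$, and they hold for $t$ because $S$ meets every member of $\mathcal E_t$. For $i\in S$, a set $E\in\mathcal E_t$ with $E\cap S=\{i\}$ makes (7) tight. Hence $\sum_iu_im_i=0$.

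For general $n$, use one such system for each group of $b^2$ basic variables, and set the missing variables of the last group to zero. Any scaling that makes all nonzero components at least 1 serves for all the groups at once. □

### 4.2 Eliminating the extra variables

A *chart* is a list $(f_0,f_1,\dots,f_p)$ of affine functions on $\mathbb R^d$. A point $x$ is *admissible* for the chart if $f_0(x)>0$ and $f_l(x)\ge0$ for all $l\in[p]$.

**Lemma 4** *Suppose that an ELCP with $p\ge1$ inequalities and $r$ extra variables represents $X$. Then there is a finite set of charts, and an assignment of each $x\in X$ to one of them for which it is admissible, such that:*

*(i) If $x'$ is admissible for the chart of $x$, and every function of that chart that vanishes at $x$ also vanishes at $x'$, then $x'\in X$.*

*(ii) If there are at least $2^K$ charts, with $K>0$, then $(r+1)\log(12p/K)\ge K/2$.*

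**PROOF.** By deleting columns we may assume that the columns of $G$ are independent. Let their number be $R-1\le r$.

Let $x\in X$, and let $\mathcal T$ be the set of inequalities that are tight at a solution $(\gamma x,v)$. Consider the polyhedron

$$\Phi=\{(z,\beta):Fx+Gz-\beta c\ge0,\text{ with equality in the rows of }\mathcal T\}.$$

The values of $\beta$ on $\Phi$ form a closed interval that contains $1/\gamma$. Let $\beta^*>0$ be the point of this interval that is nearest to 1. The slice $\beta=\beta^*$ of $\Phi$ contains no line, so it has a vertex. If $\beta^*\ne1$, the slice is a face of $\Phi$, and its vertex is a vertex of $\Phi$. In either case the vertex is the unique solution of $R$ equations chosen from the $p+1$ equations

$$(Fx+Gz-\beta c)_l=0\quad(l\in[p]),\qquad\beta=1.$$

The coefficients of $(z,\beta)$ in these equations do not depend on $x$. So every nonsingular choice of $R$ equations defines affine functions $z(x)$ and $\beta(x)$ on $\mathbb R^d$, and hence a chart

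$$f_0(x)=\beta(x),\qquad f_l(x)=\big(Fx+Gz(x)-\beta(x)c\big)_l .$$

We assign $x$ to the chart found above. If $x'$ is as in (i), then $(x',z(x'))/\beta(x')$ is feasible and makes the rows of $\mathcal T$ tight. So it is a solution, and $x'\in X$.

There are at most $\binom{p+1}{R}\le(6p/R)^R$ charts. Under the hypothesis of (ii), the inequality $\log a\le a$ gives

$$K\le R\log\frac{6p}{R}=R\log\frac{12p}{K}+R\log\frac{K}{2R}\le R\log\frac{12p}{K}+\frac K2 .$$

This proves (ii). □

Let $X_n$ be the cone of the vectors $u\ge0$ in $\mathbb R^n$ with at least $n/2$ nonzero components. It is obtained by negating the single complementarity condition

$$\sum_{\#\phi=\lceil n/2\rceil}\ \prod_{i\in\phi}u_i=0 .$$

**Proposition 5** *Let $p\ge4n$ and $\Lambda=\log(p/n)$. If an ELCP with at most $p$ inequalities and $r$ extra variables represents $X_n$, then $r+1\ge n/(144\Lambda)^2$, whatever the number of terms in (3).*

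**PROOF.** By repeating an inequality we may assume that there are exactly $p$. We may also assume that $n\ge(144\Lambda)^2$, since otherwise there is nothing to prove.

Apply Lemma 4, and choose $M$ so that (1) holds for all the charts. Fix a chart. Let $\mathcal C$ be the set of $\xi\in\{0,1\}^n$ with exactly $\lceil n/2\rceil$ ones for which $x(\xi)$ is assigned to this chart. Put $w=\lfloor9\Lambda\rfloor$. We shall show that

$$\#\mathcal C\le2^{\,n-n/(4w)}. \tag{8}$$

Let $J_l\subseteq[n]$ be the set of variables that have a nonzero coefficient in $f_l$.

*Step 1: every one is forced by some other components.* Let $\xi\in\mathcal C$ and $\xi_i=1$, and put $\xi'=\xi-e_i$. By (1), every function of the chart that vanishes at $x(\xi)$ also vanishes at $x(\xi')$. Since $x(\xi')\notin X_n$, Lemma 4 shows that the sign requirement on some $f_l$ fails at $x(\xi')$. By (1) again, $i$ is the first index of $J_l$ at which $\xi$ has a one.

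Let $E(\xi,i)$ be the initial segment of $J_l$ that ends at the second one of $\xi$ in $J_l$. If there is no second one, let $E(\xi,i)=J_l$. Every 0–1 vector that agrees with $\xi'$ on this set gives $f_l$ the same sign as $\xi'$ does. Hence every member of $\mathcal C$ that agrees with $\xi$ on $E(\xi,i)\setminus\{i\}$ has a one at $i$.

*Step 2: shortening the sets $E(\xi,i)$.* We attach a *record* to each $\xi\in\mathcal C$. Start with $Q=\emptyset$ and treat $l=0,1,\dots,p$ in turn. As long as $J_l\setminus Q$ has at least $w$ elements and $\xi$ has at most one 1 on the first $w$ of them, write down $l$ and these $w$ values, and add these $w$ indices to $Q$.

When we leave $l$, either $J_l\setminus Q$ has fewer than $w$ elements or its first $w$ elements carry at least two ones. Afterwards $Q$ only grows. So at the end

$$\#(E(\xi,i)\setminus Q)\le w\qquad\text{whenever }\xi_i=1 .$$

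The record determines $Q$ and the values of $\xi$ on $Q$. There are at most $\binom{p+t}{t}(w+1)^t$ records with $t$ entries. For such a record $\#Q=tw$, and $\xi$ has at least $n/2-t$ ones outside $Q$.

*Step 3: counting.* Let $\mathcal D$ be the set of members of $\mathcal C$ that have a given record with $t$ entries. Order the indices outside $Q$ uniformly at random. Call such an index *free* for $\xi\in\mathcal D$ if some member of $\mathcal D$ agrees with $\xi$ at all earlier indices and differs from $\xi$ at this one. Let $N(\xi)$ be the number of free indices. The values at the free indices form a prefix-free code for $\mathcal D$, and therefore

$$\sum_{\xi\in\mathcal D}2^{-N(\xi)}\le1 .$$

An index $i\notin Q$ with $\xi_i=1$ is not free if it comes last in $E(\xi,i)\setminus Q$. This has probability at least $1/w$. Taking expectations and using Jensen's inequality, we obtain

$$\#\mathcal D\le2^{\,n-tw-(n/2-t)/w}.$$

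Put $\theta=(w+1)2^{-w+1/w}$, so that $\theta\le1/2$. Summing over all records gives

$$\#\mathcal C\le2^{\,n-n/(2w)}(1-\theta)^{-(p+1)}\le2^{\,n-n/(2w)+2\theta(p+1)} .$$

Since $\Lambda\ge2$, we have $w\ge18$, $w(w+1)\le2^{w/2}$ and $w/2\ge\Lambda+5$. Hence

$$2\theta(p+1)\le8(w+1)2^{\Lambda-w}n\le\frac{n}{4w},$$

which proves (8).

*Step 4: the number of charts.* Let $K=n/(72\Lambda)$. Then $n/(4w)\ge2K$ and $K\ge2\sqrt n\ge\log(n+1)$. At least $2^n/(n+1)$ vectors have exactly $\lceil n/2\rceil$ ones. So (8) shows that there are at least $2^K$ charts. Finally,

$$\log(12p/K)=\Lambda+\log(864\Lambda)\le7\Lambda,$$

and Lemma 4 gives $r+1\ge n/(1008\Lambda^2)\ge n/(144\Lambda)^2$. □

### 4.3 Mirror systems with one mirror variable

**Proposition 6** *Let $n\ge2$. Every mirror system of order $n$ has a mirror variable. If it has only one, then it has at least $2^{n/4}$ inequalities. There is such a system with $2^n+n$ inequalities.*

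**PROOF.** For the last assertion, impose $u\ge0$ and

$$v\ge\sum_{l\in E}(1-u_l)\qquad\text{for all }E\subseteq[n].$$

Let $m_i$ be the product of the slacks for the sets $E$ with $i\notin E$. If one of these inequalities is tight, the inequality for $E\cup\{i\}$ gives $u_i\ge1$. This proves (a). For (b), scale $u$ so that its nonzero components are at least 1, and let $v$ be the number of its zeros.

Now consider any mirror system with $r\le1$. We treat $r=0$ as the case in which $v$ occurs in no inequality.

*Step 1: every $u\ge0$ extends to a feasible point.* On each nonempty face $s_l=0$ with $l\in\phi_i$, the function $u_i$ attains its minimum, which is positive by (a). So there is a $\delta>0$ such that every nonzero $u_i$ in a solution is at least $\delta$.

The projection of the feasible set onto the $u$-space is closed and convex, and it contains 0. For $i\ne j$ and $\epsilon>0$ it contains a point $\gamma(e_i+\epsilon e_j)$ with $\gamma\ge\delta/\epsilon$. Letting $\epsilon\to0$ shows that it contains the ray through $e_i$. So the projection is the whole nonnegative orthant.

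*Step 2: the tight inequalities.* Write the inequalities that involve $v$ as $v\ge f(u)$ with $f\in\mathcal F_+$ and $-v\ge f(u)$ with $f\in\mathcal F_-$. Let $(u,v)$ be a solution with $u\neq0$, and let $S$ be the support of $u$. By (a), a feasible point $(u',v')$ that keeps all the tight inequalities of $(u,v)$ tight has $u'_i>0$ for all $i\in S$.

An affine function that is nonnegative on the orthant and zero at $u$ is zero at every vector with support in $S$. By Step 1, this applies to the slack of every tight inequality without $v$. It also applies to the sum of two tight slacks, one from $\mathcal F_+$ and one from $\mathcal F_-$.

So if both families, or neither family, contained a tight inequality, then a feasible point $(0,v')$ would keep all the tight inequalities tight. Hence exactly one family $\mathcal F$ contains tight inequalities. In particular $r\ne0$.

For every $u'\ge0$ the point $(u',\pm\max_{f\in\mathcal F}f(u'))$, with the sign of the family, is feasible. It follows that:

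(∗) If the support of $u'\ge0$ is a proper subset of $S$, then some member of $\mathcal F$ is maximal at $u$ but not at $u'$.

*Step 3: a random elimination.* Take $\xi\in\{0,1\}^n$ uniformly at random, and let $\mathcal R_0$ be either of the two families, provided it is nonempty. If $\xi_i=0$, put $\mathcal R_i=\mathcal R_{i-1}$. If $\xi_i=1$, let $\mathcal R_i$ consist of the members of $\mathcal R_{i-1}$ with the largest coefficient of $u_i$.

Choose $f^*\in\mathcal R_n$ with the largest constant term. Call $j$ *exposed* for the family if $\xi_j=0$ and the coefficient of $u_j$ in $f^*$ is not the largest in $\mathcal R_{j-1}$.

Give each member of $\mathcal R_0$ weight 1, and double its weight whenever it survives a step in which its coefficient is not the largest. It survives such a step with probability $1/2$. So the expected total weight of $\mathcal R_n$ is $\#\mathcal R_0\le p$. The weight of $f^*$ is $2^z$, where $z$ is the number of exposed indices. Hence $\mathbb Ez\le\log p$.

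*Step 4: every zero of $\xi$ is exposed for one of the families.* Let $\xi_j=0$. Take a solution with $u=\gamma(x(\xi)+e_j)$, so that $\gamma\ge\delta$, and put $u'=\gamma x(\xi)$. Consider the family that contains its tight inequalities. If $M$ is large enough, uniformly in $\gamma\ge\delta$, then all the members that are maximal at $u$ or at $u'$ lie in $\mathcal R_n$.

Suppose that $j$ is not exposed. Then $f^*$ has both the largest coefficient of $u_j$ and the largest constant term in $\mathcal R_n$. So every member that is maximal at $u$ has the largest constant term in $\mathcal R_n$, and is therefore maximal at $u'$. This contradicts (∗).

The expected number of zeros of $\xi$ is $n/2$. Therefore $n/2\le2\log p$. □

### 4.4 The trade-off between mirror variables and inequalities

We can now answer the question of the introduction.

**Theorem 7** *Let $n\ge2$, $p\ge4n$ and $\Lambda=\log(p/n)$. Then*

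$$\max\Big\{1,\ \frac{n}{(144\Lambda)^2}-1\Big\}\ \le\ \mu(n,p)\ \le\ 2+\frac{12800\,n}{\Lambda^2}.$$

*In particular $\mu(n,p)=\Theta\big(1+n/\log^2(p/n)\big)$, with absolute constants.*

**PROOF.** Add to a mirror system the complementarity condition which says that at least $n/2$ of the $m_i$ vanish. The resulting ELCP represents $X_n$. So the lower bound follows from Propositions 5 and 6.

If $\Lambda<80$, the system (4) proves the upper bound. Otherwise let $b$ be the largest power of 2 with $b\le\Lambda/40$, so that $b\ge2$ and $b>\Lambda/80$. Proposition 3 gives a mirror system with at most $n2^{40b}\le p$ inequalities and at most $2+2n/b^2$ mirror variables. □

**Corollary 8** *As $n\to\infty$, the least number of inequalities in a mirror system of order $n$ is $2^{\Theta(n)}$ with one mirror variable, and $2^{\Theta(\sqrt n)}$ with any fixed number $r\ge2$ of mirror variables.*

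**PROOF.** The first assertion is Proposition 6. For the second, the lower bound follows from Theorem 7 applied to $\max(p,4n)$. The upper bound is Proposition 3 with $\sqrt n\le b<2\sqrt n$. □

## 5 The least number of variables for the LDCP

The conditions of an LDCP have more structure than a general logical combination, and this can be exploited. Let $\rho(n,k,p)$ be the least $r$ such that the solution cone of every LDCP with $n$ states and $k$ pairs is represented by an ELCP with $r$ extra variables and at most $p$ inequalities. Counting $\alpha$, this ELCP has $\rho+1$ variables beyond the $nk$ inputs.

**Theorem 9** *For all $n$ and $k$ we have $\rho(n,k,8n^2k+1)\le3k$. If $n\ge8$ and $p\ge8n^3k$, then*

$$\frac{k\log n}{12\log(p/k)}\ \le\ \rho(n,k,p)+1\ \le\ 4+\frac{16\,k\log n}{\log(p/k)} .$$

**PROOF.** *Upper bounds.* Put $y=Pu+\alpha q$ and impose $\alpha\ge1$.

For one pair we define $2n$ polyhedra. Choose one of its two sequences, call it $z$, and choose $j\in\{0,\dots,n-1\}$. Require that the other sequence is zero and that $z_0=\dots=z_{j-1}=0$. Require also that $z_j\ge1$ if $j<n-1$, and that $z_j\ge0$ if $j=n-1$.

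Each of these polyhedra is described by at most $4n-1$ inequalities, and its points satisfy the condition of the LDCP for this pair. Conversely, every sufficiently large multiple of a point that satisfies the condition lies in one of them.

Divide the pairs into $\lceil k/\ell\rceil$ groups of at most $\ell$ pairs. For one group, choosing a polyhedron for each pair gives at most $(2n)^\ell$ polyhedra $\Pi_1,\Pi_2,\dots$. Introduce three extra variables for the group, and put $g_t=v_2-2tv_1+t^2v_0$. For each $t$ impose

$$g_t\ge0,\qquad f+g_t\ge0\quad\text{for every defining inequality }f\ge0\text{ of }\Pi_t .$$

Let $\prod_tg_t$ be the term of this group in (3).

If $g_t=0$, then $(u,\alpha)\in\Pi_t$. Conversely, let $(u,\alpha)\in\Pi_t$ and take $(v_0,v_1,v_2)=\sigma(1,t,t^2)$. Then $g_{t'}=\sigma(t-t')^2$, and all the inequalities of the group hold for large $\sigma$.

So the ELCP represents the solution cone. It has $3\lceil k/\ell\rceil$ extra variables and at most $4nk(2n)^\ell+1$ inequalities. The choice $\ell=1$ gives the first assertion.

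If $n\ge8$ and $p\ge8n^3k$, take

$$\ell=\Big\lfloor\frac{\log(p/k)}{\log(2n)}\Big\rfloor-2\ \ge\ \frac{\log(p/k)}{4\log(2n)} .$$

Then there are at most $k(2n)^{\ell+2}\le p$ inequalities. The upper bound follows because $\log(2n)\le\frac43\log n$.

*Lower bound.* Let $A$, $B$, $C$ and $D$ be zero. The solution cone $X$ then consists of the points $(u,\alpha)$ with $\alpha>0$ for which each of the $k$ input sequences is $\succeq0$. List the components of $u$ pair by pair, and within each pair in *decreasing* order of time.

Let $W$ be the set of words of length $n$ of the form

$$(\omega_1,\dots,\omega_j,\,1,\,0,\dots,0),\qquad0\le j<n,\quad\omega_l=\pm1 .$$

Give such a word the weight $2^{-j}$, so that $W$ has total weight $n$. Multiply the weights on $W^k$. For every $\xi\in W^k$ the point $(x(\xi),1)$ lies in $X$, where $x(\xi)$ is the test vector of length $nk$.

Apply Lemma 4 to an ELCP that represents $X$. Choose $M$ so that (1) holds for all the functions $f_l(\,\cdot\,,1)$. Let $\mathcal C\subseteq W^k$ consist of the words whose points are assigned to one chart.

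We claim that $\mathcal C$ has no *triple branching*. By this we mean three words $\xi^+,\xi^-,\xi^0$ that agree before some position $i$ and have the entries $1,-1,0$ there.

Suppose that such words exist, and let $f_l$ vanish at $(x(\xi^0),1)$. By (1), its terms before position $i$ vanish for all three words. The points of $\xi^+$ and $\xi^-$ are admissible, so the $i$th coefficient of $f_l$ is zero. Hence $(x(\xi^0)-\epsilon e_i,1)$ satisfies the hypothesis of Lemma 4(i) for small $\epsilon>0$, and it lies in $X$. But one of its input sequences has $-\epsilon$ as its first nonzero component in order of time. This proves the claim.

Next, a set $\mathcal W\subseteq W$ without triple branching has weight at most 4. To see this, draw independent uniform signs $\omega_1,\dots,\omega_n$, and call $j\in[n]$ a *hit* if $(\omega_1,\dots,\omega_j,0,\dots,0)\in\mathcal W$. The weight of $\mathcal W$ is twice the expected number of hits. After a hit at $j<n$, at least one of the two values of $\omega_{j+1}$ excludes all later hits. So the expected number of hits is at most 2.

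The set of first blocks of the words of $\mathcal C$ has no triple branching. Neither has the set of continuations of any given first block. By induction on $k$, the weight of $\mathcal C$ is at most $4^k$.

So there are at least $(n/4)^k=2^K$ charts, where

$$K=k\log(n/4)\ge\tfrac13k\log n\ge k .$$

Since $\log(12p/K)\le2\log(p/k)$, Lemma 4(ii) gives the lower bound. □

**Remark 10** If $n\ge8$ and $8n^3k\le p\le n^ck$ for a fixed $c$, then $\Theta(k)$ variables beyond the inputs are necessary and sufficient in the worst case. The ELCP of [6, Remark 10] has $7nk$ such variables, although it has fewer inequalities.

## 6 An example

We illustrate (6) and (7) for $n=3$. At this size the number of nonzero components can serve as the label. For $t=1,2,3$ let $\mathcal E_t$ consist of the subsets of $\{1,2,3\}$ with $4-t$ elements, and let $\mathcal E_0$ be empty. With $g_t=v_2-2tv_1+t^2$, the inequalities (6) are

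$$u_1+u_2+u_3+g_1\ge1,\qquad u_i+u_j+g_2\ge1\quad(i<j),\qquad u_i+g_3\ge1 .$$

The slacks of (7) give

$$m_1=(u_2+u_3+g_1)(u_2+g_2)(u_3+g_2)\,g_3,$$

and $m_2$ and $m_3$ follow by symmetry.

For $u=(2,0,5)$ we take $v=(2,4)$. Then $(g_1,g_2,g_3)=(1,0,1)$, all the inequalities hold, and $(m_1,m_2,m_3)=(0,80,0)$. So two mirror variables produce the zero pattern that is complementary to that of $u$.

## 7 Conclusions and topics for further research

We have shown that, up to positive scaling and with $p\ge4n$ inequalities, negation on $n$ variables takes $\Theta(1+n/\log^2(p/n))$ mirror variables. For LDCPs with $n\ge8$ and $p\ge8n^3k$, the worst-case number of variables beyond the inputs is $\Theta(1+k\log n/\log(p/k))$.

These results concern the size of a formulation, and we do not claim that they give faster algorithms. The constants in Theorem 7 are large, and the arrays in Lemma 2 are obtained by a probabilistic argument.

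It would be useful to have an explicit construction with small constants. It also remains to find the least number of variables when the result has to be a GLCP, in which every inequality costs a slack variable.
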